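# A Short Proof of the Indictment Bound for Self-Enforcing Privacy

Claude

*Autonomous unpublished manuscript*

Consider a pollster who has posted a bond, payable to anyone who can guess enough of the hidden bits planted in its data. Can it publish statistics and still expect to keep the bond? Golle, McSherry, and Mironov answered this question in a model where the planted bits are independent and uniform. If the publications are jointly $\epsilon$-differentially private, and a claim needs $n\ge n_0$ guesses of which a fraction $1/2+w_n$ are correct, then the bond is lost with probability less than $\max_{n\ge n_0}\exp(n\epsilon-nw_n^2/2)$.

We prove this bound, in the same model and with the same constants, by iterating one inequality obtained by flipping one bit. The proof uses no concentration inequality, martingale, stochastic dominance, or group privacy. When the number of guesses is fixed, the argument also extends to approximate differential privacy.

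Categories and Subject Descriptors: G.3 [**Probability and Statistics**]; K.4.1 [**Computers and Society**]: Public Policy Issues—*Privacy*

General Terms: Security, Theory

Additional Key Words and Phrases: differential privacy, privacy auditing, tail bounds

## 1. INTRODUCTION

We study the protection that an honest pollster has against false accusations in the data collection schemes of Golle et al. [2008]. In these schemes a *bounty hunter* hides among the respondents and submits *baits*, which are encryptions of bits that she does not know herself. She may later indict the pollster by guessing some of those bits. If enough guesses are right, she collects a bounty.

The central guarantee, Proposition 5.1 of their article, bounds her chance of collecting from a differentially private pollster. It underlies both their RSA scheme and their ElGamal scheme with interactive indictment, and it is the theorem we reprove. Its difficulty is that the hunter chooses which baits to cite, and how many, after seeing the pollster's answers, and that she may get many guesses wrong. (Their Theorems 4.1 and 4.3 concern a different protocol, in which an entire secret must be recovered. We do not treat that protocol.)

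### 1.1 Overview of Existing Proofs

At $\epsilon=0$ the theorem is a Chernoff bound for fair coins. The closed-form arguments we know have two stages: they use privacy to reduce to a standard concentration inequality, and then they invoke that inequality.

The original proof splits the data into the cited bits and the rest, applies Bayes' rule, and pays a factor $e^{n\epsilon}$ by group privacy to replace the cited bits with fresh coins. It then quotes the Chernoff bound. That bound has short combinatorial proofs [Impagliazzo and Kabanets 2010; Linial and Luria 2014; Hązła and Holenstein 2015], but supplying one adds a second argument to the first.

Another approach reveals the bits one after another, conditioned on the output. Jung et al. [2020, Appendix D] form a martingale in this way and apply Azuma's inequality. Steinke et al. [2023, Section 5.1], who study essentially the same guessing game as a method of privacy auditing, use induction and a lemma on stochastic dominance. They show that the number of correct guesses is dominated by a binomial variable with success probability $e^\epsilon/(1+e^\epsilon)$. This comparison is tight, and numerically stronger than the bounds proved here. Deriving the indictment bound from it still requires a Chernoff bound for the binomial.

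A third approach is the closest to ours. Mahloujifar et al. [2024] relate the probabilities of $r$ and $r-1$ correct guesses, for the more general notion of $f$-differential privacy. They derive the relation from a lemma on trade-off functions, a random permutation, Jensen's inequality, and double counting. They then bound the tail with a numerical algorithm.

### 1.2 Overview of Our Technique

If at least $r$ guesses are right, there are at least $r$ ways to spoil one of them by flipping a bit. Privacy says that each spoiled data set is almost as likely as the original. Counting these flips compares the probability of at least $r$ correct guesses with that of at least $r-1$. Repeating the comparison down to $n/2$ proves the theorem.

Both steps have precedents. Our one-step inequality is a weakened special case of the relation of Mahloujifar et al. [2024], taken conditionally on the indictment. Iterating an inequality of this shape is the method of Arratia and Baxendale [2015] for variables with a bounded size-bias coupling, and comparing consecutive binomial terms is classical [Feller 1968]. Our contribution is to observe that the weakened inequality follows directly from a pairing of data sets, and that it suffices by itself for the full indictment bound. The separate concentration stage disappears.

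### 1.3 Article Outline

Section 2 states the model. Section 3 contains the entire proof. Section 4 adapts it to approximate privacy and is not needed for the main theorem. Section 5 concludes.

## 2. MODEL

We work in the model used in the proof of Proposition 5.1 of Golle et al. [2008].

### 2.1 Baits

The baits available to the hunter occupy *locations* $1,\dots,N$. Their hidden bits form the *data set* $d\in\{0,1\}^N$. It is uniformly distributed, and independent of the other respondents' data and of the coins of both parties. The hunter learns about $d$ only through the pollster's answers. Her computational power is unrestricted.

This is an idealization of the cryptography. Golle et al. justify it by assuming that RSA is one-way and that the hash functions are random oracles. As in their proof, the probability of breaking the cryptography is not included in the bound.

### 2.2 Indictments

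An *exhibit* is a pair $(i,b)$ of a location and a bit. It is *valid* if $d_i=b$. An *indictment* $I$ is a set of $n\ge n_0$ distinct exhibits, where $n_0\ge1$. After seeing the answers, the hunter may file one indictment, with contents and size of her choice.

The indictment *succeeds*, and the bounty is claimed, if at least $(1/2+w_n)n$ of its exhibits are valid. The margins $0<w_n\le1/2$ are fixed in advance and may depend arbitrarily on $n$. (A margin of zero would make the bound at least 1.)

### 2.3 Differential Privacy

*Definition* 2.1 [Dwork et al. 2006a; 2006b]. Let $\epsilon,\delta\ge0$, and let $T$ be the transcript of all queries and answers. The answers are *$(\epsilon,\delta)$-differentially private* if, for every set $S$ of transcripts and all $d,d'$ differing in one bit,
$$\Pr[T\in S\mid d]\le e^\epsilon\Pr[T\in S\mid d']+\delta .$$
They are *$\epsilon$-differentially private* if this holds with $\delta=0$. When the hunter poses the queries, the condition is required for every fixing of her coins.

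For fixed coins, the indictment is a function of the transcript. Averaging over the coins shows that the same inequality holds for every set of indictments.

## 3. BOUNDING THE PROBABILITY OF A FALSE INDICTMENT

THEOREM 3.1 [Golle et al. 2008, Proposition 5.1]. *In the model of Section 2, if the pollster's answers are $\epsilon$-differentially private, then every bounty hunter succeeds with probability less than*
$$\max_{n\ge n_0}\ \exp(n\epsilon-nw_n^2/2).$$

PROOF. Condition throughout on an indictment $I$ of positive probability. Let $n$ be its size, $w=w_n$, and $R$ the number of its valid exhibits. Since the prior is uniform, the probability of $d$ is now proportional to $\Pr[I\mid d]$. Flipping one bit of $d$ therefore changes its probability by a factor of at most $e^\epsilon$.

Fix a real $r>0$ and an exhibit $(i,b)\in I$. Pair each data set having $d_i=b$ and $R\ge r$ with the one obtained by flipping bit $i$. The pairs are disjoint, both members have $R\ge r-1$, and the first member has at most $e^\epsilon/2$ times the probability of its pair. Hence
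$$\Pr[d_i=b,\ R\ge r]\ \le\ \frac{e^\epsilon}{2}\,\Pr[R\ge r-1].$$
Sum over the $n$ exhibits. Every data set with $R\ge r$ is counted at least $r$ times on the left, so
$$\Pr[R\ge r]\ \le\ e^\epsilon\,\frac{n}{2r}\,\Pr[R\ge r-1].\tag{1}$$

Apply (1) with $r=n/2+t$ for $t=wn,\ wn-1,\dots$, as long as $t>0$. Since $r\le n$, each step has $n/(2r)=1-t/r<e^{-t/n}$. The number of steps is $\lceil wn\rceil$, which lies between $wn$ and $n$. The values of $t$ form an arithmetic progression with mean at least $wn/2$, so they sum to at least $(wn)^2/2$. Bounding the last probability by 1 gives
$$\Pr[R\ge n/2+wn]\ <\ \prod_t e^{\epsilon-t/n}\ \le\ \exp(n\epsilon-nw^2/2).$$
Averaging over the finitely many indictments completes the proof. □

The hunter's choice of locations and of $n$ costs nothing, because the estimate holds for each indictment separately. The number of baits $N$ does not enter.

Privacy is sometimes defined by adding or removing a record, so that a flip may cost a factor $e^{2\epsilon}$. The theorem holds unchanged under that reading. The first member of a pair then carries at most a fraction $1/(1+e^{-2\epsilon})\le e^\epsilon/2$ of the pair's probability, which is all the proof requires.

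## 4. A VARIANT FOR APPROXIMATE PRIVACY

In this section we fix the size of the indictment and allow $\delta>0$. We also improve the dependence on $\epsilon$ by stopping the iteration at $pn$ rather than at $n/2$, where $p=e^\epsilon/(1+e^\epsilon)$. Steinke et al. [2023] already prove a bound of this kind, with the exact binomial tail as its main term and an additive term of at most $2N\delta$. We include the variant to show how little the proof has to change.

PROPOSITION 4.1. *In the model of Section 2, suppose that the answers are $(\epsilon,\delta)$-differentially private, that the hunter always files exactly $n$ exhibits, and that $\gamma=1/2+w_n-p>0$. Then she succeeds with probability at most*
$$\exp(-n\gamma^2/2)+N\delta .$$

PROOF. This time we do not condition on the indictment. Let $R$ be the number of valid exhibits. Let $V_i$ and $W_i$ be the events that the indictment contains a valid exhibit and an invalid exhibit, respectively, at location $i$.

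Fix $r>0$, $i$, and $d$, and let $d'$ be $d$ with bit $i$ flipped. Consider the set of indictments for which $V_i$ and $R\ge r$ hold under $d$. Each of them satisfies $W_i$ and $R\ge r-1$ under $d'$. Apply privacy to this set and average over $d$. Since $d'$ is uniform as well,
$$\Pr[V_i,\ R\ge r]\le e^\epsilon\Pr[W_i,\ R\ge r-1]+\delta .$$
Summing over locations gives the following case of the relation of Mahloujifar et al. [2024]:
$$\mathrm E[R\,\mathbf 1_{R\ge r}]\le e^\epsilon\,\mathrm E[(n-R)\,\mathbf 1_{R\ge r-1}]+N\delta .$$
Add the inequality $e^\epsilon\,\mathrm E[R\,\mathbf 1_{R\ge r}]\le e^\epsilon\,\mathrm E[R\,\mathbf 1_{R\ge r-1}]$ and divide by $1+e^\epsilon\ge2$ to obtain
$$r\Pr[R\ge r]\le \mathrm E[R\,\mathbf 1_{R\ge r}]\le pn\Pr[R\ge r-1]+N\delta/2 .$$
For $r=pn+t$ with $0<t\le\gamma n$ we have $n/2\le r\le n$ and $pn/r=1-t/r\le e^{-t/n}$. Thus
$$\Pr[R\ge r]\le e^{-t/n}\Pr[R\ge r-1]+N\delta/n .$$
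Apply this for $t=\gamma n,\ \gamma n-1,\dots$, as long as $t>0$. As before, the values of $t$ sum to at least $(\gamma n)^2/2$, so the factors multiply to at most $\exp(-n\gamma^2/2)$. There are at most $n$ steps and no factor exceeds 1, so the additive terms contribute at most $N\delta$. □

For a numerical illustration take $\epsilon=0.1$, $\delta=0$, and $w_n=1/3$. This is the setting in Figure 2 of Golle et al. [2008] for which the bound of Theorem 3.1 is vacuous. Here $\gamma>0.308$, so for indictments of a fixed size $n$ Proposition 4.1 gives at most $e^{-0.047n}$. This is below $2^{-40}$ at $n=600$.

## 5. CONCLUSION

We have derived the indictment bound of Golle, McSherry, and Mironov, in their model of uniformly random baits, directly from the definition of differential privacy. Both terms of the exponent come from inequality (1). The term $n\epsilon$ pays for at most $n$ single-bit flips, and the term $nw_n^2/2$ comes from summing an arithmetic progression.

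The argument keeps only what the closed form needs. A pollster who wants the best numerical parameters under pure differential privacy should use the binomial bound of Steinke et al. [2023].
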